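\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Esq}{E_{\operatorname{sq}}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}

\begin{document}

\title{\textbf{The squashed entanglement bound on two-way capacities\\
from a single inequality}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Takeoka, Guha, and Wilde that
the squashed entanglement of a quantum channel bounds its quantum and
secret-key capacities when two-way classical communication is free. We divide
the eavesdropper's system into two parts and prove one inequality for
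conditional mutual information, by applying the chain rule twice. This
inequality accounts for a use of the channel, for a public message, and for the
final key, which is handled by imagining that it too is made public. A standard
continuity estimate completes the proof. Neither private states nor any
property of squashed entanglement beyond its definition is needed. Like the
original theorem, the result is a weak converse. It holds for channels and
local memories on separable Hilbert spaces.
\end{abstract}

\section{Introduction}

The classical converse for secret-key agreement by public discussion
\cite{M93,AC93,MW99} is an exercise in bookkeeping. One follows the mutual
information between Alice and Bob, conditioned on what the eavesdropper Eve
knows. A public message cannot raise it, a channel use raises it by a bounded
amount, and at the end it must be about as large as the key. Since a key stays
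secret when Eve degrades her data, Maurer and Wolf \cite{MW99} could sharpen
the argument by using the \emph{intrinsic information}
\begin{equation}
I(K;L\downarrow Z)\equiv\inf_{\mathcal{S}_{Z\to\bar Z}}I(K;L|\bar Z),
\label{eq:intrinsic}
\end{equation}
where $\mathcal{S}$ ranges over channels acting on Eve's system $Z$. The same
definition applies to quantum systems \cite{CEHHOR07}.

Christandl and Winter \cite{CW04} defined the \emph{squashed entanglement} of a
state $\rho_{AB}$ (see also \cite{T02}). In the notation above, it is
\begin{equation}
\Esq(A;B)\equiv\tfrac12\,I(A;B\downarrow Z),\qquad Z\text{ purifying }\rho_{AB}.
\label{eq:sq-state}
\end{equation}
Takeoka, Guha, and Wilde \cite{TGW14} maximized this quantity over the inputs
to a channel $\cN$ to obtain $\Esq(\cN)$. Their main result
\cite[Theorems~9 and~12]{TGW14} is
\begin{equation}
Q_2(\cN),\ P_2(\cN)\leq\Esq(\cN),\label{eq:main}
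\end{equation}
where $Q_2$ and $P_2$ are the quantum and secret-key capacities assisted by
two-way public classical communication.

The factor $\frac12$ in \eqref{eq:sq-state} is what makes the bound on $P_2$
delicate. The classical bookkeeping carries over to quantum states, but it only
bounds the key by \emph{twice} the squashed entanglement
\cite[Section~3.2.1]{CEHHOR07}. The established proof of \eqref{eq:main}
therefore makes a detour through entanglement theory. In the simplest complete
form known to us, due to Wilde \cite{W16} (see also \cite{DSW18,KLW}), it
combines a continuity estimate with four results:
\begin{enumerate}
\item[(a)] key agreement is equivalent to the distillation of private states by
local operations and classical communication (LOCC), and a private state is a
maximally entangled state twisted with shield systems \cite{HHHO05,HHHO09};
\item[(b)] the squashed entanglement of a private state is at least its key
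length \cite[Proposition~4.19]{C06}, and this remains approximately true for
approximate private states, whatever the size of the shields \cite{W16};
\item[(c)] squashed entanglement is monotone under LOCC \cite{CW04};
\item[(d)] squashed entanglement obeys a subadditivity inequality
\cite[Theorem~7]{TGW14}.
\end{enumerate}
Two recent papers reach related conclusions with heavier tools. Singh and Wilde
\cite{SW26} use a channel simulation to reduce both capacities of a
finite-dimensional channel to distillation from states. This gives another
route to \eqref{eq:main}, provided that the bound for states is known. Lami
\cite{L26} uses complex interpolation to show that squashed entanglement is a
strong converse rate for distilling entanglement from finite-dimensional
states, even under PPT operations.

Here we show that the classical bookkeeping suffices after all. When Eve
squashes her system, she keeps one part $E$ and discards another part $F$. She
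could just as well have kept $F$, so a key must be secret from each of the two.
We will see that $I(A;B|E)$ pays for the key once on account of $E$ and once on
account of $F$. This supplies the missing factor of two.

\section{Summary of results}

\begin{enumerate}
\item Theorem~\ref{thm:transmission} bounds the change in conditional mutual
information when one system of a pure state is divided among the receiver and
the two parts of Eve. It takes the place of all of (a)--(d).

\item Theorem~\ref{thm:intrinsic} states that
$I(K;L\downarrow Z)\leq n\Esq(\cN)$ whenever Alice's classical output $K$ and
Bob's output $L$ are produced from a product state by local operations, public
discussion, and $n$ uses of $\cN$. No error parameter appears, and the outputs
need not be close to a key.

\item Theorem~\ref{thm:main} deduces \eqref{eq:main}, together with a bound for
finite $n$.

\item For completeness, we recover two further results of \cite{TGW14}: the
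inequality (d), and the bound $\log((1+\eta)/(1-\eta))$ for the pure-loss
bosonic channel with inputs of bounded mean photon number. Neither is needed
for \eqref{eq:main}.
\end{enumerate}

Several ingredients come from earlier work. Retaining both outputs of the
squashing isometry and relating them by duality is a device of
\cite[Lemma~4 and Theorem~7]{TGW14}. Charging for one channel use at a time is
also done there, and was developed into a general method in \cite{KW18}. Our
use of the chain rule is in the manner of \cite{CW04,KW04}, and the closest
precursor of our treatment of the key is the entropy calculation for exact
private states behind (b). What we add is the pair of remainder terms in
Theorem~\ref{thm:transmission}, and the observation that they measure the key
directly.

\section{Properties of conditional mutual information}

All Hilbert spaces are separable and logarithms are binary. In finite
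dimensions,
\[
I(P;Q|S)\equiv I(P;QS)-I(P;S)=H(PS)+H(QS)-H(PQS)-H(S).
\]
In general, $I(P;Q|S)_\rho$ is the supremum of $I(P;QS)-I(P;S)$, evaluated on
$\Pi\rho\Pi$, over finite-rank projectors $\Pi$ on $P$; here mutual information
is extended homogeneously to unnormalized states \cite{S16}. The quantity is
symmetric in $P$ and $Q$, and is unchanged by an isometry on any one of its
three arguments. We use three standard facts:
\begin{align}
I(P;Q|S)&\geq0 &&\text{(strong subadditivity \cite{LR73})},\label{eq:ssa}\\
I(PT;Q|S)&=I(T;Q|S)+I(P;Q|ST) &&\text{(chain rule)},\label{eq:chain}\\
I(P;Q|S)&=I(P;Q|T)\quad\text{if $PQST$ is pure} &&\text{(duality \cite{DY08})}.
\label{eq:dual}
\end{align}
In finite dimensions, the last two follow by writing out the entropies and
recalling that complementary parts of a pure state have equal entropy. For
separable spaces, all three hold with values in $[0,\infty]$; see
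\cite[Theorem~2]{S16} and \cite[Eq.~(14)]{S17}. By \eqref{eq:ssa} and
\eqref{eq:chain}, an argument can be enlarged, either by a new system or by one
taken from the condition, without lowering the value:
\begin{equation}
I(P;Q|ST)\leq I(PP'T;Q|S).\label{eq:mono}
\end{equation}

\subsection{Transmission inequality}

In the next theorem, Alice holds $AX$, Bob holds $B$, and Eve holds $EF$. Alice
gives up $X$. Bob then receives $Y$, and the two parts of Eve receive $E'$ and
$F'$.

\begin{theorem}\label{thm:transmission}
Let $\psi_{AXBEF}$ be a pure state, let $W_{X\to YE'F'}$ be an isometry, and
write $\ket\varphi\equiv W\ket\psi$ and $R\equiv ABEF$. Then
\begin{equation}
I(A;BY|EE')_\varphi+I(E';B|E)_\varphi+I(F';B|F)_\varphi
\leq I(AX;B|E)_\psi+I(R;Y|E')_\varphi.\label{eq:transmission}
\end{equation}
\end{theorem}

\begin{proof}
Terms without a subscript are evaluated on $\varphi$. First,
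\begin{align}
I(AX;B|E)_\psi&=I(E'AYF';B|E)\nonumber\\
&=I(E';B|E)+I(AY;B|EE')+I(F';B|AYEE')\nonumber\\
&=I(E';B|E)+I(AY;B|EE')+I(F';B|F).\label{eq:before}
\end{align}
The three steps are isometric invariance, the chain rule, and duality. Second,
by the chain rule and then \eqref{eq:mono} for each term,
\begin{align}
I(A;BY|EE')&=I(A;B|EE')+I(A;Y|BEE')\nonumber\\
&\leq I(AY;B|EE')+I(R;Y|E').\label{eq:after}
\end{align}
Add $I(E';B|E)+I(F';B|F)$ to both sides of \eqref{eq:after} and substitute
\eqref{eq:before}.
\end{proof}

We call $I(R;Y|E')$ the \emph{cost} of the transmission, and we call
$I(E';B|E)$ and $I(F';B|F)$ the \emph{remainder terms}.

\begin{remark}\label{rem:copy}
The copying isometry
\[
C\ket m_X\equiv\ket m_Y\ket m_{E'}\ket m_{F'}
\]
has zero cost on every input. Indeed, tracing out $F'$ leaves a state of the
form $\sum_m\rho_R^m\otimes\proj m_Y\otimes\proj m_{E'}$. This is the image of
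its own marginal on $RE'$ under the isometry
$\ket m_{E'}\mapsto\ket m_Y\ket m_{E'}$. Hence $I(R;YE')=I(R;E')$, and the same
is true after any projection on $R$.
\end{remark}

\subsection{Subadditivity}

Without its remainder terms, Theorem~\ref{thm:transmission} amounts to the
inequality (d). We record this for comparison only.

\begin{corollary}[{\cite[Theorem~7]{TGW14}}]
Every pure state on $AB_1G_1B_2G_2$ satisfies
\[
\Esq(A;B_1B_2)\leq\Esq(AB_2G_2;B_1)+\Esq(AB_1G_1;B_2).
\]
\end{corollary}

\begin{proof}
Dilate arbitrary channels $G_1\to E$ and $G_2\to E'$ to isometries $G_1\to EF$
and $G_2\to E'F'$. With $B=B_1$, $X=B_2G_2$, and $Y=B_2$,
Theorem~\ref{thm:transmission} gives
\[
2\Esq(A;B_1B_2)\leq I(A;B_1B_2|EE')\leq I(AB_2G_2;B_1|E)+I(AB_1G_1;B_2|E').
\]
Now take the infimum over the two channels.
\end{proof}

\section{Upper bound on the two-way assisted capacities}

Let $\cN_{X\to Y}$ be a channel with isometric extension $U_{X\to YG}$. Every
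channel on the environment $G$ is an isometry followed by a partial trace, so
the definition in \cite{TGW14} can be written as follows.

\begin{definition}\label{def:sq}
The squashed entanglement of $\cN$ is
\[
\Esq(\cN)\equiv\sup_{\phi_{RX}}\ \inf_{V_{G\to E'F'}}\ \tfrac12\,I(R;Y|E'),
\]
where $\phi_{RX}$ is a pure state, $V$ is an isometry, and the information is
evaluated on $VU\ket\phi$.
\end{definition}

In an \emph{$n$-use protocol}, Alice and Bob begin in a product state and Eve
holds nothing. They then take finitely many steps of the following kinds, in
any order, with $n$ steps of the third kind.
\begin{enumerate}
\item \emph{Local operation.} Alice or Bob applies a channel to the systems in
her or his laboratory.
\item \emph{Public message.} Either party sends a register $X$ through
$\ket m_X\mapsto\ket m_Y\ket m_G$. The other party gets $Y$ and Eve gets $G$.
The sender can keep a copy by making one beforehand.
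\item \emph{Channel use.} Alice sends a system $X$ through $U$. Bob gets $Y$
and Eve gets $G$.
\end{enumerate}
Local operations may be controlled by stored messages, so adaptive strategies
are included. There is no bound on the local memories or on the number of
messages, and alphabets may be countably infinite.\footnote{A discussion of
unbounded length that ends with probability one can be cut off at the price of
an arbitrarily small additional error, so allowing it does not change the
capacities.} At the end, Alice outputs a register $K$ and Bob outputs a
register $L$. We write $Z$ for the collection of all the systems $G$, and
$\omega_{KLZ}$ for the final state.

\begin{theorem}\label{thm:intrinsic}
For every $n$-use protocol in which the output $K$ is classical,
\[
I(K;L\downarrow Z)_\omega\leq n\Esq(\cN).
\]
\end{theorem}

\begin{proof}
We may assume that $\Esq(\cN)<\infty$. Fix $\delta>0$. We run the protocol on a
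pure state of $ABEF$, where $A$ and $B$ stand for everything that Alice and Bob
currently hold, and $E$ and $F$ are initially trivial. To do so, purify each
party's initial state locally, and replace each local operation by an isometric
extension. The extra systems stay with their owner and are never touched again.
Whenever Eve receives a system $G$, split it by an isometry $V_{G\to E'F'}$
chosen below, and append $E'$ to $E$ and $F'$ to $F$. The protocol never acts
on Eve's systems, so the final state of $KLEF$ is $\omega_{KLZ}$ with an
isometry $Z\to EF$ applied. In particular, each of $E$ and $F$ is the output of
a channel on $Z$.

We follow the quantity $J\equiv I(A;B|E)$, which starts at zero and is
unchanged by local isometries. By Theorem~\ref{thm:transmission} with the
remainder terms dropped, a transmission raises $J$ by at most its cost. This
holds in both directions, because $J$ is symmetric in $A$ and $B$.
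\begin{itemize}
\item For a public message, choose $V\ket m_G=\ket m_{E'}\ket m_{F'}$. The
transmission is then $W=C$, whose cost is zero by Remark~\ref{rem:copy}.
\item For a channel use, the current state is a pure state of $RX$. By
Definition~\ref{def:sq}, we can choose $V$ so that $W=VU$ has cost at most
$2(\Esq(\cN)+\delta)$.
\end{itemize}
Thus $J\leq2n(\Esq(\cN)+\delta)$ when the protocol ends.

Now imagine that Alice announces her output. That is, apply
Theorem~\ref{thm:transmission} to the final state with $X=K$ and $W=C$, and
this time keep only the remainder terms. With $J$ still denoting the value
before the announcement,
\begin{align*}
2\,I(K;L\downarrow Z)_\omega&\leq I(K;L|E)+I(K;L|F)\\
&=I(E';L|E)_\varphi+I(F';L|F)_\varphi\\
&\leq I(E';B|E)_\varphi+I(F';B|F)_\varphi\\
&\leq J.
\end{align*}
The first line is the definition \eqref{eq:intrinsic}, used once for $E$ and
once for $F$. The second holds because $K$ is classical and each of $E'$ and
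$F'$ is a copy of it. The third is \eqref{eq:mono}, since $L$ is part of $B$.
The fourth is \eqref{eq:transmission} with zero cost. Letting $\delta\to0$
finishes the proof.
\end{proof}

It remains to translate this into a statement about rates. An $n$-use protocol
with $d$-dimensional outputs is an $(n,d,\varepsilon)$ \emph{key protocol} if
$K$ and $L$ are classical and, for some state $\sigma_Z$,
\[
\tfrac12\bigl\|\omega_{KLZ}-\overline\Phi_{KL}\otimes\sigma_Z\bigr\|_1
\leq\varepsilon,\qquad\overline\Phi\equiv\frac1d\sum_{k=1}^d\proj{kk}.
\]
It is an $(n,d,\varepsilon)$ \emph{entanglement protocol} if
$\frac12\|\omega_{KL}-\proj\Phi\|_1\leq\varepsilon$, where
$\ket\Phi\equiv d^{-1/2}\sum_k\ket{kk}$. The capacities $P_2(\cN)$ and
$Q_2(\cN)$ are the suprema of the rates $\liminf\frac1n\log d$ of sequences of
key protocols and entanglement protocols, respectively, with $n\to\infty$ and
$\varepsilon\to0$. Codes for private or quantum messages are covered too, since
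Alice can use them to send a random key or one share of $\Phi$.

We need one continuity estimate of the Alicki--Fannes--Winter type
\cite[Corollary~2]{S17}. Let $g(x)\equiv(x+1)\log(x+1)-x\log x$. If $K$ is a
classical register with $d$ values in both $\rho_{KLS}$ and $\tau_{KLS}$, and
$\frac12\|\rho-\tau\|_1\leq\varepsilon$, then
\begin{equation}
\bigl|I(K;L|S)_\rho-I(K;L|S)_\tau\bigr|\leq\varepsilon\log d+2g(\varepsilon).
\label{eq:continuity}
\end{equation}

\begin{theorem}\label{thm:main}
Let $\cN$ be a quantum channel between separable Hilbert spaces. Every
$(n,d,\varepsilon)$ key protocol for $\cN$ satisfies
\begin{equation}
(1-\varepsilon)\log d\leq n\Esq(\cN)+2g(\varepsilon),\label{eq:finite}
\end{equation}
and every $(n,d,\varepsilon)$ entanglement protocol satisfies the same bound
with $\sqrt\varepsilon$ in place of $\varepsilon$. Moreover,
\[
Q_2(\cN)\leq P_2(\cN)\leq\Esq(\cN).
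\]
\end{theorem}

\begin{proof}
After any channel $Z\to\bar Z$, the output of a key protocol is still within
$\varepsilon$ of a state $\overline\Phi_{KL}\otimes\sigma_{\bar Z}$, for which
$I(K;L|\bar Z)=\log d$. So \eqref{eq:continuity} gives
$I(K;L\downarrow Z)_\omega\geq(1-\varepsilon)\log d-2g(\varepsilon)$, and
Theorem~\ref{thm:intrinsic} gives \eqref{eq:finite}. Dividing by $n$ and
passing to the limit yields $P_2(\cN)\leq\Esq(\cN)$.

An entanglement protocol has
$\langle\Phi|\omega_{KL}|\Phi\rangle\geq1-\varepsilon$. By Uhlmann's theorem
\cite{U76}, $\omega_{KLZ}$ has squared fidelity at least $1-\varepsilon$ with
some extension of $\proj\Phi$, and hence normalized trace distance at most
$\sqrt\varepsilon$ from it. Because $\Phi$ is pure, that extension is of the
form $\proj\Phi\otimes\sigma_Z$. Measuring $K$ and $L$ in the standard basis
therefore gives an $(n,d,\sqrt\varepsilon)$ key protocol. This proves the
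remaining claims.
\end{proof}

\begin{remark}\label{rem:variants}
The two variants considered in \cite{TGW14} need no further argument. If Bob
also makes $n'$ uses of a backward channel $\mathcal{M}$, the symmetry of $J$
gives the same bounds with $n\Esq(\cN)+n'\Esq(\mathcal{M})$ in place of
$n\Esq(\cN)$. If the state of each channel input, averaged over all earlier
outcomes, must lie in a given set, then the supremum in
Definition~\ref{def:sq} can be restricted to $\phi_X$ in that set. This is
because the proof invokes the definition only for inputs that the protocol
actually uses.
\end{remark}

\section{Application to the pure-loss channel}

Let $\cN_\eta$ be the pure-loss bosonic channel of transmissivity
$\eta\in[0,1)$, and suppose that each input has mean photon number at most
$N_S<\infty$. We recover the bound of \cite{TGW14} on the capacities under this
constraint:
\begin{equation}
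Q_2(\cN_\eta)\leq P_2(\cN_\eta)\leq
g\Bigl(\frac{1+\eta}{2}N_S\Bigr)-g\Bigl(\frac{1-\eta}{2}N_S\Bigr)
\leq\log\frac{1+\eta}{1-\eta}.\label{eq:loss}
\end{equation}

As in that paper, take $V$ to be a balanced beamsplitter with vacuum at its
other port. The photon number constraint makes all entropies below finite.
Purity of $RYE'F'$ and the symmetry between $E'$ and $F'$ give
\[
\tfrac12I(R;Y|E')=\tfrac12\bigl[H(Y|E')+H(Y|F')\bigr]=H(YE')-H(E').
\]
The isometry $VU$ can be realized in two stages. First split off $F'$, leaving
one mode in a state $\sigma$ with mean photon number $N\leq(1+\eta)N_S/2$. Then
divide that mode between $Y$ and $E'$, sending the fraction
$t\equiv(1-\eta)/(1+\eta)$ to $E'$. Thus $H(YE')=H(\sigma)$ and
$H(E')=H(\cN_t(\sigma))$.

We now use the standard argument for the extremality of thermal states. If
$\theta_N$ is the thermal state with mean photon number $N$, then
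$\cN_t(\theta_N)=\theta_{tN}$. Since relative entropy does not increase under a
channel,
\[
g(N)-H(\sigma)=D(\sigma\|\theta_N)\geq D(\cN_t(\sigma)\|\theta_{tN})
=g(tN)-H(\cN_t(\sigma)).
\]
Hence $\frac12I(R;Y|E')\leq g(N)-g(tN)$. The derivative of the right side in
$N$ is $\log(1+1/N)-t\log(1+1/(tN))$, which is nonnegative by concavity of the
logarithm. Also $g(N)-g(tN)\to\log(1/t)$ as $N\to\infty$. So \eqref{eq:loss}
follows from Theorem~\ref{thm:main} and Remark~\ref{rem:variants}.

\section{Conclusion}

The squashed entanglement bound on $Q_2$ and $P_2$ can be proved in the same
way as its classical ancestor, by following one conditional mutual information
through the protocol. Beyond the classical rules, the only entropy identity
required is duality. It is used once in the proof, in \eqref{eq:before}, and it
accounts for the factor $\frac12$. Continuity is applied only to the classical
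keys and Eve's system, so the size of the parties' memories never enters. The
bound \eqref{eq:finite} is a weak converse, and the argument does not show that
the error tends to one at rates above $\Esq(\cN)$.

\end{document}
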